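\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Learning Equilibria Among Loss-Averse Prosumers: Upper and Lower Bounds on Best-Response Convergence Without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines how many best-response steps are needed to bring $N$ energy-trading prosumers to an $\epsilon$-Nash equilibrium. El Rahi et al.\ proved a bound of $O(\epsilon^{-4})$ for rational prosumers. Loss-averse prosumers are harder to coordinate, since their game may be neither monotone nor a potential game. An algorithm is given that asks each prosumer for one best response per step and applies to scalar aggregative games with Lipschitz utilities and interval best-response sets. It stops after $O((K+1)(K+L)L)$ steps, where $L$ is logarithmic in $N/\epsilon$ and $K$ counts the stretches on which a best response has slope below $-1$. These stretches need not be known. For prospect-theoretic prosumers without diminishing sensitivity and with a uniform future price, $K=O(N)$ for all reference points and loss multipliers, so the error after $t$ steps is $\exp(-\Omega(\sqrt t))$. Conversely, for three loss-averse prosumers with private price beliefs and $K=0$, every deterministic best-response scheme needs $\Omega(L^2/\log L)$ steps in the worst case, against the $O(L^2)$ achieved here. In the general class of games, deterministic schemes also need $\Omega(K)$ steps in the worst case.
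\end{abstract}

\section{Introduction}
A household with solar panels and a battery must decide how much energy to trade today and how much to store for an uncertain future price. Because today's price rises with the total load, these \emph{prosumers} play an aggregative game. Their attitudes toward risk are private, so the power company has to reach an equilibrium by quoting prices and observing the replies.

El Rahi, Etesami, Saad, Mandayam, and Poor \cite{rahi} analyzed such a market. Under classical game theory (CGT), their main convergence result \cite[Theorem 3]{rahi} states that a relaxed best-response iteration reaches an $O(t^{-1/4})$-Nash equilibrium (NE) in $t$ steps. Under prospect theory (PT) \cite{kt}, and without diminishing sensitivity, they obtained a pure NE in three parameter regimes \cite[Theorem 4]{rahi}. For the other regimes they suggested sequential best responses, without a convergence guarantee.

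Faster rates are known when the game has more structure. The CGT game is strongly monotone, so projection methods converge linearly on it \cite{fp}. If each total load is consistent with only one bid per player, the problem reduces to a scalar equation \cite{sy}. The works \cite{mm1,mm2} obtain linear rates for PT games with a potential, under concavity with regularization or a proximal Polyak--\L{}ojasiewicz inequality. The work \cite{hm} gives running times polynomial in $\log(1/\epsilon)$ for classes of Cournot games with concave polynomial demands. In \cite{cbr}, continuous-time best responses are shown to converge when their slopes lie in a compact subset of $[-1,2/(N-2))$. With less structure, the available guarantees concern critical points \cite{foch}, or are polynomial in $1/\epsilon$ and include an error due to each player's influence \cite{km,low}.

These results do not give a fast rate for loss-averse prosumers with arbitrary reference points. Section V shows that two such prosumers can have a nonconvex set of equilibria, a best-response cycle, or several bids consistent with one total load.

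\subsection{Contributions}
We count steps as in \cite{rahi}: in one step, each prosumer evaluates one best response.

1) We give an algorithm that needs neither monotonicity nor a potential (Theorem \ref{thm:upper}). For a fixed game with finitely many \emph{folds} (Definition \ref{def:fold}), its error is $\exp(-\Omega(\sqrt t))$. This covers the model of \cite{rahi} without diminishing sensitivity, for all reference points and loss multipliers (Theorem \ref{thm:pt}). For arbitrary price beliefs the error is still $O(1/t)$.

2) We show that the linear rates available under CGT do not extend to PT with private beliefs. For deterministic schemes, our dependence on $\epsilon$ is optimal up to a factor $\log\log(1/\epsilon)$, already for three prosumers without folds (Theorem \ref{thm:lower}).

3) We show that, in the general class of games we treat, deterministic schemes need a number of steps at least linear in the number of folds (Theorem \ref{thm:folds}).

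Several ingredients have precedents. Lowering the total load while selecting among the consistent bids goes back to Novshek \cite{nov} and Kukushkin \cite{kuk}, who assumed decreasing best responses. Our parity argument is of the kind used in the mountain climbing problem \cite{gpy}. The two nested searches in Theorem \ref{thm:lower} follow the idea of the Tarski lower bound of Etessami et al.\ \cite{epry}. Here they must be realized with three functions of one variable that arise from PT preferences.

Section II describes the model, and Section III the algorithm. Section IV treats PT and the lower bounds. Section V contains examples, Section VI concludes, and the proofs are in the appendices.

\section{System Model}
We use the market of \cite{rahi}, with the company's base price $\rho_{\rm base}$ fixed. Each of $N\ge2$ prosumers bids $x_n\in\mathcal X_n=[x_{n,\min},x_{n,\max}]$ and is left with $x_n-x_{n,\min}$ units in storage. Let $\bar x_{-n}=\sum_{m\ne n}x_m$, let $\mathcal Y_n$ be the interval of its feasible values, and let $X$ bound the absolute value of all bids. If the others' load is $y$, the profit from bidding $x$ is
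\begin{equation}
U_n(x,y)=(x-x_{n,\min})\rho_f-\big(\rho_{\rm base}+\alpha(x+y)\big)x,
\end{equation}
where $\alpha>0$ and $\rho_f\in[\rho_{\min},\rho_{\max}]$ is the future price. In \cite{rahi}, $\rho_f$ is uniform. We also allow prosumer $n$ to hold a private belief, with distribution function $F_n$.

Given a reference point $R_n$ and a loss multiplier $\lambda_n\ge1$, the utility is
\begin{equation}\label{eq:u}
u_n(x,y)=\mathbb E\,V_n\big(U_n(x,y)-R_n\big),
\end{equation}
where $V_n(z)=z^{\beta^+}$ for $z\ge0$ and $V_n(z)=-\lambda_n(-z)^{\beta^-}$ for $z<0$. We call the game \emph{loss-averse} when $\beta^+=\beta^-=1$, the setting of \cite[Theorem 4]{rahi}. CGT is its special case $\lambda_n=1$. A bid profile is an \emph{$\epsilon$-NE} if no prosumer gains more than $\epsilon$ by deviating.

\subsection{Learning from best responses}
Our algorithm uses only the following property of the game.

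\begin{assumption}\label{as}
Each $u_n$ is continuous on $\mathcal X_n\times\mathcal Y_n$ and $\Lambda$-Lipschitz in $y$. For each $y$, the maximizers of $u_n(\cdot,y)$ form an interval.
\end{assumption}

Let $b_n(y)$ be the maximizer that prosumer $n$ reports. We extend $b_n$ to $\mathbb R$ by replacing $y$ with the nearest point of $\mathcal Y_n$.

\begin{definition}
In each \emph{step} of a \emph{best-response scheme}, the company sends each prosumer a load $y_n\in\mathcal Y_n$ and receives $b_n(y_n)$. The loads may depend on all earlier replies. At the end, the company outputs a bid profile.
\end{definition}

Sending $y_n$ amounts to quoting the price before the prosumer's own trade. Both algorithms of \cite{rahi} are best-response schemes. Ours differs from them in that the company stores the replies and may quote hypothetical loads.

\section{Game Solution Without Monotonicity}
\subsection{Folds of a best response}
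Let $\varphi_n(y)=y+b_n(y)$ be the total load after prosumer $n$ responds to $y$. Suppose that
\begin{equation}\label{eq:level}
\varphi_n(y_n)=S\ \ \forall n,\qquad \sum_n y_n=(N-1)S.
\end{equation}
Then the bids $x_n=S-y_n$ satisfy $\bar x_{-n}=y_n$ and form an NE. When every $\varphi_n$ is increasing, \eqref{eq:level} can be solved by bisection on the \emph{level} $S$. The next definition measures the departure from that case.

\begin{definition}\label{def:fold}
The number of \emph{folds} $k_n$ is the supremum of all $k$ for which there are $y_1<\dots<y_{2k}$ with
\[
\varphi_n(y_1)>\varphi_n(y_2)\le\varphi_n(y_3)>\cdots>\varphi_n(y_{2k}).
\]
We write $K=\sum_nk_n$ and $k_{\max}=\max_nk_n$.
\end{definition}

\subsection{Learning the prosumers' NE}
A narrow fold cannot be found cheaply by searching for it. The algorithm therefore acts as if it has seen all the folds, and restarts whenever a reply shows otherwise.

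Fix $0<\epsilon\le\Lambda X$ and put
\[
L=\log_2(2N\Lambda X/\epsilon),\qquad \eta=\epsilon/(4N\Lambda).
\]
Let $G$ be the least multiple of $\eta$ with $G\ge4(N+1)X$, and let $\bar S=G+2X$. For each prosumer, the company keeps \emph{samples} in the grid $\eta\mathbb Z\cap[-G,G]$, each with a \emph{height}. It starts with $\pm G$, at the artificial heights $\pm\bar S$. \emph{Probing} a new grid point $y$ adds it at height $\varphi_n(y)$, perturbed by less than $\eta$ to break ties (Appendix \ref{app:aux}).

Let $f_n$ be the piecewise linear function through the samples. An interior sample is \emph{turning} if it is a peak or a trough of $f_n$. It is \emph{settled} if both of its grid neighbors are samples. The turning samples divide $f_n$ into rising and falling \emph{branches}. The heights of all prosumers' turning samples divide $[-\bar S,\bar S]$ into \emph{slabs}.

To \emph{locate} a level $S$ on a branch that spans it, the company bisects the gap between samples in which the branch meets $S$, until that gap has length $\eta$. This takes $O(L)$ probes and gives a point $y_n(S)$ with $f_n(y_n(S))=S$. For a choice of one branch per prosumer, define the \emph{excess}
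\begin{equation}
h(S)=\sum_ny_n(S)-(N-1)S.
\end{equation}
A \emph{bracket} is such a choice together with an interval of levels, spanned by all the chosen branches, with $h\ge0$ at one end and $h<0$ at the other.

\begin{algorithm}[t]
\caption{The bracketing learning algorithm}\label{alg}
\small
Whenever a probe in stages 2--4 creates a new turning sample, return to stage 1, keeping all samples.
\begin{enumerate}
\item Settle all turning samples (Lemma \ref{lem:settle}).
\item Find a bracket (Lemma \ref{lem:sweep}).
\item Locate the middle level on the chosen branches, and keep a half that is a bracket. Repeat until the interval $[S^-,S^+]$ has length at most $\eta$.
\item Choose $\omega\in[0,1]$ with $(1-\omega)h(S^-)+\omega h(S^+)=0$, and put $y_n=(1-\omega)y_n(S^-)+\omega y_n(S^+)$. Probe both ends of a grid cell containing $y_n$.
\item Output as $x_n$ the value at $y_n$ of the linear interpolation of $b_n$ between these two ends.
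\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as}, Algorithm \ref{alg} outputs a pure $\epsilon$-NE after
\begin{equation}\label{eq:main}
O\Big(\min\big\{(K+1)(K+L)L,\ N^3\Lambda X/\epsilon\big\}\Big)
\end{equation}
steps. It does not need to know $K$, and its number of arithmetic operations is polynomial in $N$ and the number of steps. If the company's computation is unrestricted, a variant needs $O((K+1)(k_{\max}+1)L^2)$ steps. All implied constants are absolute.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

To obtain a rate, run the algorithm with $\epsilon=2^{-2^i}\Lambda X$ for $i=1,2,\dots$ and keep the latest output. For a fixed game with $K<\infty$, the error after $t$ steps is then $\exp(-\Omega(\sqrt t))$.

\section{Prospect Theoretic Analysis}
\subsection{Convergence under loss aversion}
\begin{theorem}\label{thm:pt}
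Every loss-averse game satisfies Assumption \ref{as} with $\Lambda=\alpha X\max_n\lambda_n$, and has a pure NE. For all reference points and loss multipliers, Algorithm \ref{alg} finds an $\epsilon$-NE within
\begin{enumerate}
\item $O(L^2)$ steps if $K=0$, which holds under CGT;
\item $O(N(N+L)L)$ steps if the future price is uniform;
\item $O(N^3\Lambda X/\epsilon)$ steps for arbitrary beliefs.
\end{enumerate}
The second bound also holds for piecewise polynomial $F_n$, including finitely supported beliefs, with a constant that depends only on the number of pieces and their degree.
\end{theorem}
\begin{proof}
See Appendix \ref{app:pt}.
\end{proof}

The existence statement removes the three cases of \cite[Theorem 4]{rahi}, but it is a direct consequence of \cite{rosen}. The substance of the theorem is the rate.

\subsection{Limits on the rate of convergence}
Algorithm \ref{alg} runs one bisection inside another. The next theorem shows that these two searches essentially cannot be merged.

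\begin{theorem}\label{thm:lower}
Consider the loss-averse games with $N=3$, $K=0$, $\alpha=1$, $\rho_{\rm base}=0$, $\lambda_n=9/4$, $R_n=3/2$, $\mathcal X_n=[0,1.01]$, and private beliefs on $[0,15]$. Every deterministic best-response scheme that finds an $\epsilon$-NE in all these games needs
\[
\Omega\big(\log^2(1/\epsilon)/\log\log(1/\epsilon)\big)
\]
steps on one of them, as $\epsilon\to0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Thus no deterministic scheme has a uniform linear rate on this class, whatever step sizes, memory, or computation it uses. Some dependence on $K$ is also unavoidable.

\begin{theorem}\label{thm:folds}
Let $K\ge2$ be even and $\epsilon=1/(34K^2)$. Consider the games satisfying Assumption \ref{as} that have $K$ folds, $N=K+1$, $k_{\max}=1$, $\Lambda=1$, and $X\le4K^2$. Every deterministic best-response scheme that finds an $\epsilon$-NE in all of them needs at least $K/2$ steps on one of them.
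\end{theorem}
\begin{proof}
See Appendix \ref{app:folds}.
\end{proof}

On this class, the variant in Theorem \ref{thm:upper} uses $O(K\log^2K)$ steps. The hard games in Theorem \ref{thm:folds} are not claimed to have the form \eqref{eq:u}.

\section{Examples and Analysis}
Take $N=2$, $\alpha=1$, $\rho_{\rm base}=0$, and $\rho_f$ uniform on $[0,1500]$. For a loss-averse prosumer with $\lambda_n=9/4$, put $m=y+2x$ and $r=((x+y)x+R_n)/(x-x_{n,\min})$. When $r\in[0,1500]$,
\begin{equation}\label{eq:der}
\partial_xu_n=750-m+r(r-2m)/2400.
\end{equation}
If $x=x_{n,\min}$ and $(x+y)x+R_n=0$, the right derivative is \eqref{eq:der} with $r=m$, which vanishes at $m=600$. By concavity, these derivatives determine the best responses below.

\emph{Monotonicity fails.} Give both prosumers $\mathcal X_n=[200,201]$ and $R_n=-80000$. The profile $(200,200)$ is an NE. So is $(201,201)$, where $(m,r)=(603,802)$ and \eqref{eq:der} is positive. Their midpoint is not, since \eqref{eq:der} is positive at $(m,r)=(601.5,801)$. A monotone game would have a convex set of equilibria.

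\emph{Folds occur.} Let one such prosumer face loads in $[199,201]$. At $(x,y)=(201,199.5)$ we have $(m,r)=(601.5,500.5)$, and \eqref{eq:der} is positive. Hence $\varphi_n(199.5)=400.5>400=\varphi_n(200)$.

\emph{Sequential best responses cycle.} Let $\lambda_1=9/4$, $\mathcal X_1=[150.1,150.4]$, and $R_1=-449.9\cdot150.1$. Let $\lambda_2=1$ and $\mathcal X_2=[0,500]$, so that $b_2(y)=(750-y)/2$. Alternating replies give
\[
150.1\to299.95\to150.4\to299.8\to150.1.
\]
The second arrow uses $(m,r)=(600.75,675.5)$, and the last uses $m=600$. So this game has no ordinal potential, and the sequential method of \cite{rahi} can fail.

Finally, Theorem \ref{thm:pt} cannot be extended to diminishing sensitivity in general.

\begin{proposition}\label{prop}
For all $\beta^-\in(0,1)$, $\beta^+\in(0,1]$, and $\lambda_n\ge1$, some game with two prosumers and a uniform future price has no pure NE.
\end{proposition}
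\begin{proof}
See Appendix \ref{app:none}.
\end{proof}

\section{Conclusion}
We have shown that best responses alone bring the loss-averse market of \cite{rahi} to equilibrium at the rate $\exp(-\Omega(\sqrt t))$, for all reference points and loss multipliers. With private beliefs and boundedly many folds, the corresponding step count is optimal among deterministic schemes up to a factor $\log\log(1/\epsilon)$. It remains open whether randomization helps, and whether the dependence on $K$ can be removed when $N$ is fixed. We have not treated the leader's pricing problem when the followers have several equilibria.

\appendices
\section{Auxiliary Lemmas for Theorem \ref{thm:upper}}\label{app:aux}
We break ties so that three conditions hold. Each probed height differs from $\varphi_n(y)$ by less than $\eta$. The probed heights of one prosumer are ordered as the pairs $(\varphi_n(y),y)$ are ordered lexicographically. All probed heights of all prosumers are distinct.

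This can be done as the replies arrive. If the predecessor and successor of a new sample in that order have heights $a<a'$, then $a<\varphi_n(y)+\eta$ and $a'>\varphi_n(y)-\eta$. So an open interval of heights meets the first two conditions, and we avoid finitely many values in it.

Each $f_n$ begins and ends with a rising branch. Its peaks and troughs form a sequence as in Definition \ref{def:fold}, so there are at most $2k_n$ of them. Also $|f_n(y)-y|\le2X$ on $[-G,G]$.

\begin{lemma}\label{lem:settle}
Stage 1 can be carried out in $O(KL)$ steps over the whole run, and there are at most $K$ restarts.
\end{lemma}
\begin{proof}
Take an unsettled peak and its two neighboring samples. Probe a middle grid point of the longer gap. Of the four points, keep the highest, which is an inner one, and its two neighbors. Two such probes halve the longer gap, up to rounding. So $O(L)$ probes produce a newly settled peak. Troughs are symmetric.

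A settled turning sample stays turning forever, so this procedure runs at most $2K$ times. For the same reason, each restart increases the total number of turning samples. That number is even and at most $2K$.
\end{proof}

Between restarts, after stage 1, each branch keeps its domain and remains strictly monotone. Located points do not move, because they lie in gaps of length $\eta$.

\begin{lemma}\label{lem:sweep}
Stage 2 can find a bracket, or cause a restart, within $O((K+1)L)$ steps and polynomial computation. With unrestricted computation, $O((k_{\max}+1)L^2)$ steps also suffice.
\end{lemma}
\begin{proof}
For $S$ inside a slab, call a component of $\{f_n\le S\}$ a \emph{valley}. Throughout the slab, its right end $e_n(S)$ lies on one rising branch and its left end $a_n(S)$ on one falling branch. If the valley contains $-G$, we set $a_n=-\infty$ instead. Both ends extend continuously to the closed slab.

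We pass through the slabs from top to bottom, keeping one valley per prosumer. Let $h$ be the excess of the right ends. We maintain
\begin{equation}\label{eq:inv}
0\le h<e_n-a_n\quad\text{for all }n
\end{equation}
at the top of the current slab. It holds at $\bar S$, where $a_n=-\infty$ and $h=G-2(N-1)X>0$.

Locate the bottom level $S'$ of the slab on the branches bounding the chosen valleys. This takes $O(L)$ steps, since the prosumers are probed in parallel. If $h(S')<0$, the right branches give a bracket. If $h(S')\ge e_n-a_n$, replace the right branch of prosumer $n$ by its left branch. The excess of this choice is $h-(e_n-a_n)$, which is negative at the top and nonnegative at $S'$. This is again a bracket.

Otherwise \eqref{eq:inv} holds at $S'$. Then no chosen valley has shrunk to a point. Also $S'\ne-\bar S$, because the excess there is $-G+2(N-1)X<0$. All chosen valleys continue into the next slab, except that one of them, say that of prosumer $n$, may split at a peak $p\in(a_n,e_n)$ of height $S'$. In that case put $c=e_n-h\in(a_n,e_n]$.
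\begin{itemize}
\item If $c>p$, keep $[p,e_n]$. The excess is unchanged and is less than $e_n-p$.
\item If $c\le p$, keep $[a_n,p]$. The new excess is $p-c$. It lies in $[0,h)$ and is less than $p-a_n$.
\end{itemize}
Either way \eqref{eq:inv} persists for all prosumers. There are at most $2K+1$ slabs, which proves the first claim.

For the second claim, fix an end $S$ of a slab. Count the choices of branches spanning the slab that have $h(S)\ge0$, and let $\pi(S)$ be the parity of this count. The two slabs adjacent to $S$ give the same parity. Indeed, their branches differ only by the two that meet at the turning sample of height $S$, and these contribute equally.

We have $\pi(\bar S)=1$ and $\pi(-\bar S)=0$. There are at most $2^{O(L)}$ slabs, so a binary search with $O(L)$ evaluations of $\pi$ finds one whose ends have different parities. Some choice of branches is a bracket on it. Each evaluation locates one level on at most $2k_{\max}+1$ branches per prosumer.
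\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Stage 3 makes $O(L)$ halvings of $O(L)$ steps each, and stage 4 takes two steps. With Lemmas \ref{lem:settle} and \ref{lem:sweep}, this gives both bounds involving $K$. Every step probes a new grid point for some prosumer, and there are $O(NG/\eta)=O(N^3\Lambda X/\epsilon)$ such points in total. This gives the remaining bound.

For correctness, put $S=(1-\omega)S^-+\omega S^+$, so that $\sum_ny_n=(N-1)S$. Stage 4 caused no restart, so $f_n$ is monotone between $y_n(S^-)$ and $y_n(S^+)$. Hence $|f_n(y_n)-S|\le\eta$, and so $|S-y_n|\le3X$. Since $S=\sum_n(S-y_n)$, we get
\[
|y_n|\le3(N+1)X<G-\eta.
\]
The cell containing $y_n$ therefore has no artificial end, and $|y_n+x_n-f_n(y_n)|<\eta$. Thus $|x_n-(S-y_n)|<2\eta$ for all $n$. Summing over the other prosumers gives
\begin{equation}\label{eq:close}
|\bar x_{-n}-y_n|<2(N-1)\eta.
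\end{equation}

Let $I$ be the projection of that cell onto $\mathcal Y_n$. Consider the loads in $I$ that have a best response at most $x_n$, and those that have one at least $x_n$. Both sets are closed, by continuity of $u_n$. Both are nonempty, by the choice of $x_n$, and they cover $I$. So they share a point $\hat y$. Best responses form an interval, so $x_n$ is a best response to $\hat y$.

By \eqref{eq:close} and $\bar x_{-n}\in\mathcal Y_n$, we have $|\hat y-\bar x_{-n}|\le2N\eta$. A deviation therefore gains at most $2\Lambda\cdot2N\eta=\epsilon$. \qed

\section{Proof of Theorem \ref{thm:pt}}\label{app:pt}
We have $V_n(z)=z+(\lambda_n-1)\min\{z,0\}$. The second term is concave and nondecreasing, and $U_n$ is concave in $x$. Hence $u_n(x,y)+\alpha x^2$ is concave in $x$. The best response is therefore unique and continuous, and
\begin{equation}\label{eq:strong}
u_n(b_n(y),y)-u_n(x,y)\ge\alpha(x-b_n(y))^2.
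\end{equation}
The value of $\Lambda$ follows from $|\partial_yU_n|\le\alpha X$. A game with continuous utilities, concave in each player's own action, on compact intervals has a pure NE \cite[Theorem 1]{rosen}.

Under CGT, $\varphi_n$ has slopes $1/2$ and $1$, so $K=0$. Parts 1 and 3 now follow from \eqref{eq:main}.

For part 2, fix the number of pieces of $F_n$ and their degree. Write $U_n-R_n=c\rho_f-z$, where $c=x-x_{n,\min}$ and $z$ is a polynomial in $x$, $y$, and the parameters. Then $\mathbb E(z-c\rho_f)^+$ equals $c\int_{-\infty}^{z/c}F_n$ if $c>0$, and $z^+$ if $c=0$. So $u_n$ is semialgebraic jointly in $x$, $y$, and all parameters. By the Tarski--Seidenberg theorem so is $\varphi_n$, with the ends of $\mathcal Y_n$ as two more parameters.

We use the uniform monotonicity theorem \cite[Chapter 3]{vdd}. For any semialgebraic family of functions on $\mathbb R$, there is $d$ such that each member is constant or strictly monotone on every component of the complement of some $d$ points. In Definition \ref{def:fold}, each of the $k-1$ disjoint intervals $(y_{2i-1},y_{2i+1})$ must contain one of these points. Hence $k_n\le d+1$ and $K=O(N)$. \qed

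\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We first show that beliefs can encode a large class of best responses.

\begin{lemma}\label{lem:real}
Let $b:[1.98,2.02]\to[0.99,1.01]$ be nondecreasing and $1$-Lipschitz. With the parameters of Theorem \ref{thm:lower}, some belief on $[0,15]$ has best response $b$ on this interval, and best response $\min\{1.01,\,b(1.98)+(1.98-y)/2\}$ for $0\le y<1.98$.
\end{lemma}
\begin{proof}
Put $H(r)=\mathbb E V_n(\rho_f-r)$, so that $H'=-1-\frac54F_n$ wherever $F_n$ is continuous. For $x>0$, let
\[
m=y+2x,\qquad v=\frac{3}{2x}-x,\qquad r=m+v.
\]
Then $u_n=xH(r)$ and $\partial_xu_n=H(r)-vH'(r)$.

Along the curve $x=b(y)$, the quantity $m$ increases within $[3.96,4.04]$, and $v\in[0.47,0.53]$. Moreover, $dr/dy=1+b'(1-3/(2b^2))\ge0.46$ almost everywhere. So $m$ and $v$ are Lipschitz functions of $r\in[r_0,r_1]\subset[4.43,4.57]$. Define
\[
w(r)=\tfrac32\exp\int_{r_0}^r\frac{m'(s)}{v(s)}\,ds.
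\]
This function is nondecreasing and below $1.8$, and $(wv)'=w(m'+v')=w$.

Set $F_n=\frac45(w-1)$ on $[r_0,r_1]$. Place the mass $F_n(r_0)=0.4$ at $0$. Place the remaining mass $\mu\in[0.36,0.6]$ at the point $\bar\rho$ given by
\[
\mu(\bar\rho-r_0)=0.9r_0-\tfrac32v(r_0)-\int_{r_0}^{r_1}(s-r_0)\,dF_n(s).
\]
The right side lies in $[3.1,3.5]$, so $r_1<\bar\rho<15$. This choice gives $H(r_0)=-w(r_0)v(r_0)$. Since $H'=-w$, we get $H=-wv$ on $[r_0,r_1]$. Thus $\partial_xu_n=0$ along the curve, and concavity makes $b(y)$ the best response.

Let $m_0=m(r_0)$. On $(0,r_0]$ we have $H(r)=\frac32(m_0-r)$. For $y<1.98$, the stated bid has $m\le m_0$ and $v\le v(r_0)$, so $0<r\le r_0$. Hence $\partial_xu_n=\frac32(m_0-m)\ge0$, with equality unless the bid is $1.01$.
\end{proof}

These best responses are $1$-Lipschitz and have no folds. A reply below $1.98$ is determined by the reply at $1.98$, so we may assume that all queries lie in $[1.98,2.02]$.

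\emph{Parameters.} For a large integer $\ell$, set
\begin{gather*}
M=2^\ell,\quad J=\lfloor\ell/\log_2\ell\rfloor,\quad q=J(\ell-4),\\
\tau=1/(20q),\quad\theta=1/(100q^2),\quad\kappa=\tau\theta^J/3.
\end{gather*}
We defeat any scheme that makes at most $q$ individual queries, even if it makes them one at a time. From now on, bids are measured as $100M(x-1)$ and loads as $100M(y-2)$.

The adversary keeps an interval $[A,B]$, initially $[-M,M]$, and the function
\[
\sigma(S)=\kappa\min\{1,(S-B)^+\}-\kappa\min\{1,(A-S)^+\}.
\]
It also keeps functions $e_1,e_2,e_3$ on $\mathbb R$ with
\begin{equation}\label{eq:sum}
e_1(S)+e_2(S)+e_3(S)=2S+\sigma(S).
\end{equation}
It starts from $e_n(S)=2S/3$ and adds $\sigma$ to $e_1$. In total it will make at most $3q$ modifications, each with supremum norm and Lipschitz constant at most $\tau$. So the slopes of $e_n$ stay in $[1/2,5/6]$, and $|e_n(S)-2S/3|\le1/6$.

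Consequently $g_n(y)=e_n^{-1}(y)-y$ is nondecreasing, $1$-Lipschitz, and within $1/4$ of $y/2$. The final best response will be $g_n$ clipped to $[-M,M]$, which Lemma \ref{lem:real} realizes. A query $y$ to prosumer $n$ is answered by revealing $e_n^{-1}(y)$. We call this level a \emph{mark} of $n$, and $e_n$ is never changed there again.

\emph{Answering a query.} Let $S=e_n^{-1}(y)$ and $I_j=(S-\theta^j/2,S+\theta^j/2)$. The \emph{depth} of the query is the least $j\ge0$ such that $I_j$ contains marks of at most one prosumer. It is finite, because different prosumers will never share a mark.

If $I_j$ has no mark of a prosumer other than $n$, answer $S$. Otherwise $I_j$ has marks of only one other prosumer. Choose $S'$ within $\tau\theta^j/4$ of $S$ and at distance at least $\theta^{j+1}$ from all marks. This is possible because $2q\theta<\tau/2$. Add to $e_n$ the tent function on $I_j$ with apex value $y-e_n(S')$ at $S'$. Subtract the same tent from the third prosumer's function, and answer $S'$. The tent has slopes at most $\tau$ in absolute value, and it preserves \eqref{eq:sum} and all earlier answers.

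In both cases, the new mark lies in $I_j$ and is at least $\theta^{j+1}$ away from all earlier marks of other prosumers.

\emph{Deep queries are expensive.} We claim that a query of depth at least $J$ has $J$ earlier marks within distance $3$ of its level $S$. Its interval $I_{J-1}$ contains marks of two prosumers, at distance less than $\theta^{J-1}$. By the previous paragraph, the later of the two came from a query of depth at least $J-1$. Repeat the argument for that query with its interval $I_{J-2}$, and so on down to $I_0$. This gives $J$ successively earlier marks, all within $2\sum_{j\ge0}\theta^j<3$ of $S$.

\emph{Shrinking the interval.} The adversary maintains that marks of different prosumers in $Z=[A-1,B+1]$ are at least $\theta^J$ apart. While this holds, $[A,B]$ can be replaced by any subinterval, as follows. The resulting change $\Delta$ in $\sigma$ is supported in $Z$, bounded by $\kappa$, and $2\kappa$-Lipschitz. Let $d(S)$ be the distance from $S$ to the marks of prosumer 1 in $Z$, and let $\chi=\min\{1,d/\theta^J\}$. Add $\chi\Delta$ to $e_1$ and $(1-\chi)\Delta$ to $e_2$. These changes preserve all answers and have Lipschitz constants at most $3\kappa\theta^{-J}=\tau$.

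Suppose a query has depth at least $J$ and $S\in[A-2,B+2]$. Before answering, the adversary makes a \emph{cut}: it replaces $[A,B]$ by a longest component of $[A,B]\setminus(S-10,S+10)$. It then recomputes $S$ and the depth, and answers as above. The new mark is within $2$ of the old $S$, so it lies outside the new $Z$. If there is no cut, either the depth is below $J$ or the new mark lies outside $Z$. So the separation of marks in $Z$ is maintained.

The levels of distinct cuts are at least $8$ apart, and each has $J$ marks within distance $3$. Hence there are at most $q/J=\ell-4$ cuts. A cut at most halves $B-A+20$, so $B-A\ge12$ throughout.

\emph{The output is wrong.} Project the output onto $[-M,M]^3$. Let $x$ be the result, with $S=\sum_nx_n$ and $y_n=S-x_n$. The adversary now shrinks $[A,B]$ to its endpoint farther from $S$, so that $|\sigma(S)|=\kappa$, and fixes the game.

Suppose that the output is an $\epsilon$-NE. By \eqref{eq:strong}, each output bid is within $\sqrt\epsilon$ of its best response in the original units. The projection moves each bid by at most that amount. So each $x_n$ is within $\gamma=400M\sqrt\epsilon$ of the clipped value of $g_n(y_n)$. Assume $3\gamma<\kappa$.

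If $\sigma(S)=\kappa$, then $S>-M$. No $g_n(y_n)$ is below $-M$, since that would give $S<-3M+1$. Hence $x_n\le g_n(y_n)+\gamma$, which means $S\le e_n^{-1}(y_n)+\gamma$. Therefore $e_n(S)\le y_n+\gamma$. Summing over $n$ and using \eqref{eq:sum} gives $\kappa\le3\gamma$, a contradiction. The case $\sigma(S)=-\kappa$ is symmetric.

Finally, $\log(M/\kappa)=O(\ell+J\log q)=O(\ell)$. So $3\gamma<\kappa$ holds with $\ell=\lfloor c\log(1/\epsilon)\rfloor$ for a small absolute constant $c>0$. The scheme then needs more than $q/3=\Omega(\ell^2/\log\ell)$ steps. \qed

\section{Proof of Theorem \ref{thm:folds}}\label{app:folds}
Let $J=K/2$, $D=3J+2$, and $w=1/(2K)$. For hidden numbers $s_1,\dots,s_J\in(0,1)$, put $p_{2j-1}=3j-s_j$ and $p_{2j}=3j+s_j$. We specify a closed graph $\Gamma_n$ in the $(y,x)$-plane for each player $n=0,\dots,K$. The utility $u_n$ is minus the $\ell_1$ distance to $\Gamma_n$.

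Player $i\ge1$ bids in $[-D,0]$. Its graph has $x=-D$ for $y\in(p_i-w,p_i)$, which we call its \emph{floor}. It contains all bids at the two ends of that interval, and has $x=0$ elsewhere. The player reports $-D$ at the two ends. It has one fold.

Player $0$ bids in $[-D,(K+1)D]$. Its graph consists of the points $(e(S),S-e(S))$ with $e(S)\in[-KD,0]$, where
\[
e(S)=w/2-\sum_{i=1}^K(p_i-S)^+.
\]
On this range $e$ is strictly increasing and $|S|\le D$. So player $0$ has a unique feasible best response and no fold. Assumption \ref{as} holds with $\Lambda=1$, and $(K+1)D\le4K^2$.

Take an $\epsilon$-NE with total load $S$. Let $(y_n',x_n')\in\Gamma_n$ be within $\epsilon$ of $(\bar x_{-n},x_n)$, and let $S_n=y_n'+x_n'$. For $i\ge1$, put $T_i=y_i'-\max\{p_i,S_i\}$. On the floor, $T_i\in(-w,0)$. Elsewhere, $T_i=0$ or $T_i\le-w$. The identity $\sum_n\bar x_{-n}=KS$ gives
\[
\Big|w/2+\sum_iT_i\Big|\le4K\epsilon<w/4.
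\]
So every $T_i$ exceeds $-3w/4$, and some player is on its floor. That player has $S_i<-1$, and hence all $S_n$ are negative. It follows that $|\bar x_{-i}-p_i|\le w$ for every $i\ge1$.

Outside $(3j-1,3j+1)$, the function $e$ does not depend on $s_j$. So a reply of player $0$ depends on at most one $s_j$, identified by the query. The adversary fixes $s_j$ only when such a reply needs it. Until then, it answers $0$ for players $2j-1$ and $2j$. In $J-1$ steps, these answers exclude values of $s_j$ of total measure at most $2(J-1)w$, so a consistent value always exists.

After $J-1$ steps, some $s_j$ is still free. The output can be an $\epsilon$-NE only for values of $s_j$ in a set of measure at most $2w$. Since $2Jw<1$, some consistent value makes the output wrong. \qed

\section{Proof of Proposition \ref{prop}}\label{app:none}
Let $\beta=\beta^-$, and let $\rho_f$ be uniform on $[0,1]$. For $t\ge1$, define
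\[
\psi(t)=t-\big(\mathbb E(t-\rho_f)^\beta\big)^{1/\beta}.
\]
Jensen's inequality gives $\psi>1/2$. It also gives $(\mathbb EZ^\beta)^{1/\beta-1}\,\mathbb EZ^{\beta-1}>1$ for $Z=t-\rho_f$, so $\psi$ is strictly decreasing. Moreover, $\psi(1)=1-(1+\beta)^{-1/\beta}<0.64$.

Put $a=1/20$, choose $m\in(\psi(1+a/2),\psi(1))$, and let $P=m+a$ and $D=1+a/2-m$. For small $\alpha>0$, take $\rho_{\rm base}=2m+3a-1/2+\alpha\in(0,1)$ and the bids
\begin{align*}
x_1&=-a/\alpha+c, & c&\in[0,1],\\
x_2&=(1/2-P-\alpha)/\alpha+z, & z&\in[0,1/2].
\end{align*}
The price is $P+\alpha(c+z)$. With $R_1=D+Pa/\alpha$,
\[
R_1-U_1=D-az+c(m-\rho_f)+\alpha c(c+z)\ge0.
\]
As $\alpha\to0$, the utility $u_1$ converges uniformly to $-\lambda_1\mathbb E(D-az+c(m-\rho_f))^\beta$. This limit is strictly convex in $c$, so its maximizers lie in $\{0,1\}$. By the choice of $m$, the only maximizer is $c=1$ when $z=1/2$, and $c=0$ when $z=0$.

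The expected profit of prosumer 2 is $\alpha((1-c)z-z^2)$ plus terms independent of $z$. For fixed $\alpha$, a positive affine transform of $u_2$ converges uniformly to this expected profit as $R_2\to-\infty$. Taking $R_2$ sufficiently negative for each $\alpha$, we obtain strategically equivalent games that converge uniformly to one in which prosumer 2 plays $z=(1-c)/2$.

In the limit game, $c=1$ forces $z=0$ and then $c=0$. Likewise, $c=0$ forces $z=1/2$ and then $c=1$. So it has no pure NE. By compactness, pure equilibria of the approximating games would accumulate at one. Hence those games have none for small $\alpha$. \qed

\begin{thebibliography}{99}
\bibitem{rahi} G. El Rahi, S. R. Etesami, W. Saad, N. Mandayam, and H. V. Poor, ``Managing price uncertainty in prosumer-centric energy trading: A prospect-theoretic Stackelberg game approach,'' arXiv:1709.06071, 2017.
\bibitem{kt} D. Kahneman and A. Tversky, ``Prospect theory: An analysis of decision under risk,'' \emph{Econometrica}, vol. 47, 1979.
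\bibitem{fp} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{sy} F. Szidarovszky and S. Yakowitz, ``A new proof of the existence and uniqueness of the Cournot equilibrium,'' \emph{Int. Econ. Rev.}, vol. 18, 1977.
\bibitem{mm1} A. Krishnan K.S., H. Le Cadre, and A. Bu\v{s}i\'c, ``Learning equilibria in coordination games via minorization-maximization,'' arXiv:2605.13644, 2026.
\bibitem{mm2} A. Krishnan K.S., L. Malfoy, H. Le Cadre, and A. Bu\v{s}i\'c, ``Learning global equilibria in non-concave prospect theoretic games,'' arXiv:2611.12611, 2026.
\bibitem{hm} M. Hajiaghayi and M. Mahdavi, ``Sharp complexity thresholds for network Cournot competition,'' arXiv:2611.24931, 2026.
\bibitem{cbr} ``Continuous best-response dynamics in concave games,'' arXiv:2612.39751, 2026.
\bibitem{foch} M. Fochesato, F. Pokou, H. Le Cadre, and J. Lygeros, ``Noncooperative games with prospect theoretic preferences,'' \emph{IEEE Control Syst. Lett.}, vol. 9, pp. 27--32, 2025.
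\bibitem{km} M. Kearns and Y. Mansour, ``Efficient Nash computation in large population games with bounded influence,'' in \emph{Proc. UAI}, 2002.
\bibitem{low} K. Liu, N. Oudjane, and C. Wan, ``Approximate Nash equilibria in large nonconvex aggregative games,'' arXiv:2011.12604, 2020.
\bibitem{nov} W. Novshek, ``On the existence of Cournot equilibrium,'' \emph{Rev. Econ. Stud.}, vol. 52, 1985.
\bibitem{kuk} N. S. Kukushkin, ``A fixed-point theorem for decreasing mappings,'' \emph{Econ. Lett.}, vol. 46, 1994.
\bibitem{gpy} J. E. Goodman, J. Pach, and C. K. Yap, ``Mountain climbing, ladder moving, and the ring-width of a polygon,'' \emph{Amer. Math. Monthly}, vol. 96, 1989.
\bibitem{epry} K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis, ``Tarski's theorem, supermodular games, and the complexity of equilibria,'' in \emph{Proc. ITCS}, 2020.
\bibitem{rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol. 33, 1965.
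\bibitem{vdd} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\end{thebibliography}
\end{document}
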